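# THE SQUARE-ROOT BOUND FOR SEMIDEFINITE OPTIMIZATION IS NEARLY OPTIMAL AMONG RANDOMIZED METHODS WITH EXACT BLACK-BOX NEWTON STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study algorithms for semidefinite optimization in $n\times n$ matrices that access the constraints only by solving Newton systems. Each system is solved exactly. It may have any right-hand side and any self-adjoint positive definite scaling, however ill-conditioned. The algorithm may be randomized, and its other computations are free. We construct random problems, with about $n^2/4$ constraints and a known central point, on which every such algorithm needs $\sqrt n/(\log n)^{O(1)}$ systems to halve the duality gap. In this model the feasible full NT-step method is therefore worst-case optimal, up to a polylogarithmic factor, at every inverse polynomial accuracy.

2020 *Mathematics subject classification*: primary 90C51; secondary 90C22, 90C60.

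*Keywords and phrases*: semidefinite optimization, interior-point method, kernel function, oracle complexity, randomized lower bound.

## 1. Introduction

Interior-point methods (IPMs) reduce a semidefinite optimization (SDO) problem to a sequence of linear systems. With the scaling of Nesterov and Todd (NT) [13], $O(\sqrt n\log(n/\epsilon))$ systems lead from a central point to accuracy $\epsilon$. Much subsequent work keeps the form of the system and changes its right-hand side. Peng et al. [15] derived it from self-regular kernel functions. Mansouri and Roos [10] gave an infeasible IPM with full steps and $O(n)$ iterations per digit. Kheirfam [8] obtained the same order with a feasibility step induced by the kernel $\frac12(t-1/t)^2$. Behind this work lies the question of whether any choice of search directions can lower the exponent $1/2$.

The classical lower bounds concern particular methods or neighborhoods of the central path; see Todd and Ye [19], Deza et al. [5] and Allamigeon et al. [1]. Changing the path can help. Lee and Sidford [9] used randomized reweighting to solve linear problems with $m$ constraints by about $\sqrt m$ systems per digit. Song and Zhang [18] recently gave a corresponding barrier for SDO.

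We show that, for general SDO, no choice of directions lowers the exponent as long as the systems are solved as a black box. Theorem 4.6 allows arbitrary right-hand sides, self-adjoint positive definite scalings, step lengths, infeasible iterates, exact real arithmetic and randomization. Its instances have about $n^2/4$ constraints. It does not cover algorithms that inspect the constraint matrices directly or use nonself-adjoint scalings, and its bound does not grow with $\log(1/\epsilon)$.

The instances hide a chain of rank-one matrices in a random subspace. Hidden chains are standard in first-order complexity [22]. Our likelihood comparisons are in the spirit of Simchowitz et al. [17] for matrix-vector queries; see also [4, 16]. An exact Newton system is harder to handle, because each answer multiplies the conditional density of the instance by a determinant. Together these determinants could carry enough information to expose a distant part of the chain. We exclude this by a local replacement argument of Peierls type [14]. It rests on a cancellation familiar from rank-one spherical integrals [7], which we derive from the angular Gaussian law [20].

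## 2. Preliminaries

Let $\mathbf S^n$ be the space of symmetric matrices, with the trace inner product and dimension $N=n(n+1)/2$. For a linear map $\mathcal A:\mathbf S^n\to\mathbf R^m$, the primal and dual problems are
$$\min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\mathcal A^*y+S=C,\ S\succeq0\}.$$
A *Newton system* is
$$\mathcal A\Delta X=r_b,\qquad \mathcal A^*\Delta y+\Delta S=R_c,\qquad H\Delta X+\Delta S=G,\tag{2.1}$$
where $H$ is a self-adjoint positive definite operator on $\mathbf S^n$. NT-steps have $H\Delta X=P^{-1}\Delta XP^{-1}$, with $P$ the NT scaling matrix, and a kernel function only affects $G$. We consider every method of the following form, with Borel measurable rules.

---

**Algorithm 1: Black-box Newton method**

**Input:** $b$, $C$ and a source of randomness;
**repeat**
 choose $(H,r_b,R_c,G)$ from the information received so far;
 receive the exact solution of (2.1);
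**until** the method decides to stop;
**return** a triple $(X,y,S)$.

---

A problem is *normalized* if $\mathcal A\mathcal A^*$ is the identity, $C=I$ and $b=\mathcal AI$. Then $(I,0,I)$ is a central point with duality gap $n$. Products with $\mathcal A$ and $\mathcal A^*$ are special cases of (2.1). We ask only for an output with
$$X,S\succeq0,\quad \langle X,S\rangle\le n/2,\quad \|b-\mathcal AX\|\le\tfrac1{10},\quad \|C-\mathcal A^*y-S\|\le\tfrac1{10}.\tag{2.2}$$

Put $L=\ker\mathcal A$. A *query* is a pair $(H,g)$. Its *answer* is the unique $(x,s)\in L\times L^\perp$ with $Hx+s=g$.

LEMMA 2.1. *Suppose that, given $L$, the map $\mathcal A$ is a uniformly random isometry from $L^\perp$ onto $\mathbf R^m$. Then $b$ and $k$ Newton systems can be simulated with $2k+1$ queries.*

PROOF. Sample the isometry only as it is needed. Evaluating it on a known vector of $L^\perp$ needs no query. Evaluating its inverse in a new direction needs a new random direction of $L^\perp$, which one query supplies by projecting a Gaussian matrix. One projection of $I$ gives $b$. To solve (2.1), query $g=G-H\mathcal A^*r_b-R_c$ and return $(\mathcal A^*r_b+x,\,-\mathcal As,\,R_c+s)$. □

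Throughout, $n$ is large. Unmarked norms are Euclidean or Frobenius norms, $\Pi_E$ is the orthogonal projection onto $E$, and $\sigma$ is uniform probability on a unit sphere. We fix
$$\delta=(\log n)^{-c},\quad M=\lfloor\delta^{10}\sqrt n\rfloor,\quad K=\delta^9\sqrt n,\quad \gamma=\delta^8,\quad \rho=n^{-10},\quad \eta=n^{-100}.$$
The symbol $\tilde O$ hides absolute powers of $\log n$ that do not depend on $c$. The constant $c$ is chosen last, so that $\tilde O(\delta)=o(1)$ in every occurrence. In particular, $\tilde O(M)=o(K)$.

We now define the random problem. Take unit vectors $u_1,\dots,u_{2M}\in\mathbf R^n$ with all pairwise inner products equal to $n^{-1/2}$, and rotate them by a uniformly random orthogonal matrix. Set
$$y(u)=\frac{uu^T-I/n}{\sqrt{1-1/n}},\qquad y_j=y(u_j).$$
The $y_j$ are traceless and orthonormal. The indices $2l-1,2l$ form *pair* $l$. Put $v_0=I/\sqrt n$ and, for $1\le l\le M$,
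$$v_l=\frac{y_{2l-1}+y_{2l}}{\sqrt2},\quad f_l=\frac{y_{2l-1}-y_{2l}}{\sqrt2},\quad a_l^\circ=\frac{v_{l-1}+f_l}{\sqrt2},\quad b_l^\circ=\frac{v_{l-1}-f_l}{\sqrt2}.$$

Independently of the $u_j$, choose a uniform subspace $L$ of dimension $\lfloor N/2\rfloor$. Choose uniform orthonormal systems $a_1,\dots,a_M\in L$ and $b_1,\dots,b_M\in L^\perp$. Let $\mathbb P$ be the resulting law conditioned on
$$\|a_l-a_l^\circ\|\le\eta,\qquad \|b_l-b_l^\circ\|\le\eta,\qquad l=1,\dots,M.\tag{2.3}$$
We call $a_l,b_l$ the *planted vectors* of *link* $l$, and $a_l^\circ,b_l^\circ$ their *targets*. The targets are orthonormal, so the conditioning leaves the law of the $u_j$ unchanged. Our instance is the normalized problem with $\mathcal A$ as in Lemma 2.1.

LEMMA 2.2. *If* (2.2) *holds, then one of $Y=X$ and $Y=S$ satisfies $\|Y-I\|\le n$ and $|\langle Y-I,v_l\rangle|\ge\sqrt n/10$ for all $l$.*

PROOF. The matrices $X-I$ and $S-I$ lie within $1/10$ of $L$ and $L^\perp$, respectively. Hence
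$$\operatorname{Tr}X+\operatorname{Tr}S-n-\langle X,S\rangle=-\langle X-I,S-I\rangle\le\tfrac1{10}(\operatorname{Tr}X+\operatorname{Tr}S+2\sqrt n).$$
So one choice has $\operatorname{Tr}Y\le0.85n$. It satisfies $\|Y-I\|\le n$ and $|\langle Y-I,v_0\rangle|\ge0.15\sqrt n$.

By (2.3), $|\langle Y-I,f_l\rangle|\ge|\langle Y-I,v_{l-1}\rangle|-1$. Since $Y\succeq0$, we have $\langle Y,y_j\rangle\ge-1$, and therefore $\langle Y-I,v_l\rangle\ge|\langle Y-I,f_l\rangle|-\sqrt2$. The total loss along the chain is at most $3M=o(\sqrt n)$. □

## 3. Technical results

Suppose that subspaces $U\subset L$ and $W\subset L^\perp$ are known, and let $V=(U+W)^\perp$. Eliminating the components in $U$ and $W$ reduces a query to a query for $L\cap V$ in $V$. Its operator is the Schur complement $H'=H_{VV}-H_{VU}H_{UU}^{-1}H_{UV}$. Writing $H|_L$ for the compression to $L$, we have
$$\det(H|_L)=\det(H_{UU})\det(H'|_{L\cap V}).$$

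For $\lambda>0$, define the self-adjoint contraction $D_\lambda=(\lambda-H)(\lambda+H)^{-1}$. If $p=(a-b)/\sqrt2$ and $q=(a+b)/\sqrt2$, then
$$q-D_\lambda p=\sqrt2\,(H+\lambda)^{-1}(Ha+\lambda b).\tag{3.1}$$

LEMMA 3.1. *For any $H$, subspace $E$ and constant $k$, the curve $\lambda\mapsto(D_\lambda,\Pi_{(H+\lambda)^{-1}E})$ has an $n^{-k}$-net of size $n^{k+O(1)}$.*

PROOF. Each coordinate is a rational function of degree $n^{O(1)}$ that is bounded by one. The curve therefore has length $n^{O(1)}$. □

In the next three lemmas, $V$ has dimension $d\ge N-4M$, and $L\subset V$ has dimension $d/2+O(M)$. We write $R=2\Pi_L-1$. We call $L$ *tilted* if its density is proportional to a product $J(L)$ of at most $M$ functions of the form $\det(H|_L)$.

LEMMA 3.2. *Let $L$ have density proportional to $J$, and let $g\ne0$. Given the answer $(x,s)$ to $(H,g)$, the density of $L$ on $\{L:x\in L,\ s\perp L\}$ is proportional to $J(L)\det(H|_L)$.*

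PROOF. Almost surely $x,s\ne0$. The map $L\mapsto x$ takes values in the quadric $\langle x,g-Hx\rangle=0$, whose normal is $s-Hx$. Along a tangent vector $F:L\to L^\perp$ of the Grassmannian,
$$(\Pi_{L^\perp}\dot x,\ \Pi_LH\dot x)=(Fx,\ F^*s).$$
The right side maps onto a hyperplane, with a normal Jacobian that depends only on $\|x\|$ and $\|s\|$. The left side is a linear map of $\dot x$ with determinant $\det(H|_L)$. Restricting it to $(s-Hx)^\perp$ multiplies this determinant by $\|s-x\|/\|s-Hx\|$. So the normal Jacobian of $L\mapsto x$ is a function of $x$ divided by $\det(H|_L)$. The coarea formula gives the result. □

Thus a uniform subspace is tilted, after reduction, given the answers to at most $M$ adaptive queries.

LEMMA 3.3. *Let $L$ be tilted, and let $\mathbb E_{\rm u}$ denote expectation for a uniform subspace.*

(i) *For unit $z\in V$, let $\psi(z)=\mathbb E_{\rm u}[J\mid z\in L]/\mathbb E_{\rm u}J$. Then $\psi\le e^{\tilde O(M)}$. Moreover, $\psi\ge e^{-\tilde O(M)}$ on nine tenths of any cap with angular radius in $[1/n,\pi/2]$. The same holds with the condition $z\perp L$.*

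(ii) *For a fixed self-adjoint contraction $D$, we have $\det(1-RD)\le e^{\tilde O(M)}$ except with probability $e^{-M^2}$.*

PROOF. (i) Under a rotation in a plane, the Plücker coordinates of $L$ are trigonometric polynomials of degree at most one. Each factor of $J$ is quadratic in these coordinates. So $\psi$ has degree at most $2M$ on every great circle.

We use the following inequality [12]: a trigonometric polynomial of degree $k$ is smaller in modulus than $(t/C)^{2k}$ times its maximum on a set of length at most $t$. Consider a cap of radius $r$. The inequality first gives a point within $r/N^2$ of its center at which $\psi\ge e^{-\tilde O(M)}\max\psi$. Apply it again on each geodesic from that point. The radial density of the cap is $O(N/r)$, so $\psi\ge e^{-\tilde O(M)}\max\psi$ on nine tenths of the cap. Both claims follow because $\psi$ has mean one.

(ii) Expand in an eigenbasis. Each factor of $J$, and also $\det(1-RD)$, is then a nonnegative combination of squared Plücker coordinates. For the latter the coefficients sum to $2^d$, so its mean is $2^d/\binom d{\dim L}=n^{O(1)}$.

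A squared Plücker coordinate has Wilks' distribution [11]. It is a product of independent beta variables with first parameters $1/2,2/2,\dots,(\dim L)/2$. Normalize it to mean one. The beta moment formulas give $L^k$-norm at most $(eN)^k$ and expected logarithm at least $-2\log(eN)$. Both bounds pass to convex combinations.

Normalize all the determinants to mean one, and let $h$ be the normalized $\det(1-RD)$. Hölder's and Jensen's inequalities give $\mathbb E_{\rm u}[Jh^M]/\mathbb E_{\rm u}J\le(eN)^{6M^2}$. Now apply Markov's inequality at the level $(eN)^{7M}$. □

We write $A^r$ for the $r$-neighborhood of a set $A$.

LEMMA 3.4. *Let $L$ be tilted, let $g\ne0$, and put $p=(x/\|x\|-s/\|s\|)/\sqrt2$. There is an exceptional event of probability at most $e^{-2M}$ such that, for every subset $A$ of the unit sphere of $V$,*
$$\Pr(p\in A,\ \text{not exceptional})\le e^{\tilde O(M)}\sigma(A^{2\eta}).$$

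PROOF. We have $\langle p,Rp\rangle=0$. Take $\lambda=\|s\|/\|x\|$. By (3.1), $(R-D_\lambda)p$ is a multiple of $(H+\lambda)^{-1}g$ of norm at most two. Put $r=\eta/N^2$. Lemma 3.1 gives a fixed list of $n^{O(1)}$ pairs $(D,h)$, one of which satisfies $\|(R-D)p-h\|\le r$.

Put $B=(1+1/N)-RD$. By Lemma 3.3(ii), outside an exceptional event, $\det B\le e^{\tilde O(M)}$ for the whole list. For one pair $(D,h)$, consider the Lebesgue integral
$$\mathcal I=\int_{A^\eta}\exp\Big(-\frac{\|(R-D)z-h\|^2}{2r^2}\Big)\mathbf 1\{|\langle z,Rz\rangle|\le1/N\}\,dz.$$
Since $RD$ is a contraction, $\|Bk\|\ge\max\{\|(R-D)k\|,\|k\|/N\}$ for all $k$. Suppose that $p\in A$ and that $(D,h)$ is the matching pair. Pairing $z=p+k$ with $z=p-k$ for $\|k\|\le\eta$ gives
$$\mathcal I\ge\tfrac12(2\pi r^2)^{d/2}/\det B.$$

Next fix $z$. For uniform $L$, the density of $Rz$ on its sphere is $O(1)$ times the uniform density in the region $|\langle z,Rz\rangle|\le1/N$. This follows from the beta law of $\|\Pi_Lz\|^2/\|z\|^2$. Specifying $Rz$ specifies one vector of $L$ and one of $L^\perp$. By Lemma 3.3(i), tilting therefore increases this density by at most $e^{\tilde O(M)}$.

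The integral of the Gaussian kernel over the sphere is $O((2\pi r^2)^{(d-1)/2})$. Hence $\mathbb E\mathcal I\le e^{\tilde O(M)}(2\pi r^2)^{d/2}\sigma(A^{2\eta})$. Apply Markov's inequality and sum over the list. □

A *frame* is an orthonormal system $p_1,q_1,\dots,p_i,q_i$ in $\mathbf S^n$ with $i\le M$. For $\theta\in\mathbf R^i$, put
$$Z(\theta)=\sqrt n\sum_t\theta_tp_t,\qquad \Gamma_\theta=(1+\|\theta\|^2)I-Z(\theta).$$
The frame is *regular* if its members have traces $O(n\eta)$ and
$$\|Z(\theta)\|_{\rm op}\le4\|\theta\|,\qquad \big|\log\det\Gamma_\theta-n\|\theta\|^2/2\big|\le\tilde O(M)\qquad(\|\theta\|\le\tfrac1{10}).\tag{3.2}$$

For unit $u\in\mathbf R^n$, define the *statistics* $\xi,\zeta$ and a measure $\nu$ by
$$\xi(u)=\sqrt n\,(u^Tp_tu)_t,\qquad \zeta(u)=\sqrt n\,(u^Tq_tu)_t,\qquad d\nu=e^{n\|\xi(u)\|^2/4}\,d\sigma.$$
The *cell* at $(\xi,\zeta)$ is the set of $u$ whose two statistics lie within $\rho$ of $\xi$ and $\zeta$. Its *mass* is its $\nu$-measure. The range of the statistics is covered by $e^{\tilde O(M)}$ sets of diameter $\rho/4$. So, for every frame,
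$$\nu\{u:\text{the cell at }(\xi(u),\zeta(u))\text{ has mass at most }\mu\}\le e^{\tilde O(M)}\mu.\tag{3.3}$$
The same holds for cells of radius $\rho/2$.

LEMMA 3.5. *Let the frame be regular, and put $\bar\gamma=\gamma\log n$.*

(i) *Fix a subspace $E$ of dimension $O(M)$ and a self-adjoint contraction $D$. Outside a set of $\nu$-measure $e^{-3K}$, every $u$ with $\|\xi(u)\|\le\bar\gamma$ satisfies*
$$\|\Pi_E(y(u)-Z(\xi(u))/n)\|=O(K/n),\qquad |\langle y(u),Dy(u)\rangle-\operatorname{Tr}D/N|\le\tfrac1{300}.$$

(ii) *Suppose that the cell at $(\xi,\zeta)$ has mass $\mu\ge e^{-2K}$, and that $\|\xi\|,\|h\|\le\bar\gamma$. Then there is a cell of mass at least $e^{-\tilde O(M)}\mu$ at a point $(\xi',\zeta')$ with*
$$\|\xi'-\xi-h\|+\|\zeta'-\zeta\|\le\|h\|/100+O(\rho).$$

PROOF. Let $w\sim N(0,I/n)$, and let $\pi_\theta$ be the law of the direction of $\Gamma_\theta^{-1/2}w$. Its density is $(\det\Gamma_\theta)^{1/2}(1+e_\theta)^{-n/2}$, where $e_\theta=\langle\theta,\theta-\xi(u)\rangle$. By (3.2),
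$$\log\frac{d\nu}{d\pi_\theta}=\frac n4\|\xi(u)-\theta\|^2+\frac n2\big(\log(1+e_\theta)-e_\theta\big)\pm\tilde O(M).$$
The second term lies between $-\frac n2\|\theta\|^2\|\xi(u)-\theta\|^2$ and zero. Therefore
$$\nu\ge e^{-\tilde O(M)}\pi_\theta\ \text{ everywhere},\qquad \nu\le e^{\tilde O(M)}\pi_\theta\ \text{ where }\|\xi(u)-\theta\|\le n^{-1/2}.\tag{3.4}$$

By the Hanson–Wright inequality [21], $w^TAw=\operatorname{Tr}A/n+O(K\|A\|/n)$ except with probability $2e^{-5K}$. We apply it to $Q=I$ and to matrices $Q$ with $\|Q\|\le\sqrt n$ and $|\operatorname{Tr}Q|\le1$. A net makes the resulting estimates uniform on subspaces of dimension $O(M)$.

(i) In operator norm, $\Gamma_\theta^{-1}=I+Z(\theta)+O(\|\theta\|^2)$. Except with $\pi_\theta$-probability $e^{-4K}$, it follows that
$$u^TQu=\langle Q,Z(\theta)\rangle/n+O(\|\theta\|^2+K/\sqrt n).$$
Use $\bar\gamma^2=o(K/\sqrt n)$ and sum (3.4) over an $n^{-1/2}$-net of values of $\theta$. This gives the first estimate.

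Under $\sigma$, the vector $y(u)$ is isotropic on the traceless matrices. So the $O(1)$-Lipschitz function $\langle y(u),Dy(u)\rangle$ has mean $\operatorname{Tr}D/N+O(1/N)$. A constant deviation has probability $e^{-\Omega(n)}$, whereas $d\nu/d\sigma\le e^{o(n)}$ on the set considered.

(ii) Put $\theta=\xi$ and $\theta'=\xi+h$. Using the same $w$ in both laws defines a bijection $u\mapsto u'$ that carries $\pi_\theta$ to $\pi_{\theta'}$. In operator norm,
$$\Gamma_{\theta'}^{-1/2}-\Gamma_\theta^{-1/2}=O(\|h\|),\qquad \Gamma_{\theta'}^{-1}-\Gamma_\theta^{-1}=Z(h)+O(\bar\gamma\|h\|).$$
Apply Hanson–Wright to the difference of the two quadratic forms, and then normalize. Except with probability $e^{-4K}$,
$$u'^TQu'-u^TQu=\langle Q,Z(h)\rangle/n+O(\bar\gamma\|h\|)$$
for all $Q$ in the span of the frame with $\|Q\|\le\sqrt n$. By (3.4), this holds on at least half of the $\pi_\theta$-measure of the cell. The image of that half has $\nu$-measure at least $e^{-\tilde O(M)}\mu$. Cover it by $e^{\tilde O(M)}$ cells and take the heaviest. □

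## 4. Analysis of the Newton steps

**4.1. The invariant.** Fix a deterministic algorithm that makes $T\le M/\log^2n$ queries, with answers $(x_t,s_t)$. We may assume that every reduced right-hand side is nonzero, since otherwise the answer is already known. Let $U_i$ and $W_i$ be the spans of the first $i$ primal and dual answers. Almost surely, the answers and the planted vectors are linearly independent.

Let $\hat a_t$ be the normalized component of $x_t$ orthogonal to $U_{t-1}$ and to all the $a_l$. Define $\hat b_t$ likewise, and put
$$\hat p_t=(\hat a_t-\hat b_t)/\sqrt2,\qquad \hat q_t=(\hat a_t+\hat b_t)/\sqrt2.$$
Given the $u_j$, the planted vectors and the earlier answers, the reduced subspace is tilted. So Lemma 3.4 applies to $\hat p_t$. Its exceptional events have total probability at most $e^{-M}$, and we exclude them whenever we use that lemma.

There are unique coefficients with
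$$\hat a_t+\sum_l\alpha_{tl}a_l\in U_t,\qquad \hat b_t+\sum_l\beta_{tl}b_l\in W_t.$$
At time $i$, write $\alpha_l=(\alpha_{tl})_{t\le i}$ and $\beta_l=(\beta_{tl})_{t\le i}$, and put
$$c_j^\pm=\frac1{\sqrt2}\sum_l\big(\langle a_l^\circ,y_j\rangle\alpha_l\pm\langle b_l^\circ,y_j\rangle\beta_l\big).$$
For $l\ge2$, each of $\alpha_l,\beta_l$ is a combination of the four $c_j^+$ in pairs $l-1$ and $l$, with coefficients $\pm1/\sqrt2$.

Let $\mathcal W$ be a set of $O(\log n)$ links. Project the answers off the planted vectors outside $\mathcal W$. Apply Gram–Schmidt to obtain $a_t',b_t'$ for $t\le i$. The *frame of* $\mathcal W$ consists of $p_t=(a_t'-b_t')/\sqrt2$ and $q_t=(a_t'+b_t')/\sqrt2$. It depends only on the answers and on the planted vectors outside $\mathcal W$.

Put $\ell=\lceil200\log n\rceil$. The *window* of an index in pair $s$ is the set of links $s-\ell,\dots,s+\ell+1$. Its *interior* indices are those in pairs $s-\ell,\dots,s+\ell$. Its targets have the same span as the interior $y_j$ together with the two *end vectors* $v_{s-\ell-1}$ and $f_{s+\ell+1}$.

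Let $\mathcal S$ be the set of matrices $G$ with two properties. First, $\|\sqrt nG\|_{\rm op}\le3$. Second, the number of eigenvalues of $\sqrt nG$ in any interval is within $M$ of $n$ times its measure under the semicircle law on $[-2,2]$. A Gaussian vector in $\mathbf S^n$ with covariance $1/N$ belongs to $\mathcal S$ with probability tending to one. This is a weak form of eigenvalue rigidity [6].

Put $\mathcal L_i=\{l:2+3\ell i\le l\le M-3\ell i\}$. Let $\mathcal G_i$ be the event that, at time $i$:

- (a) every unit combination of $\hat p_1,\dots,\hat p_i$ lies within $\tilde O(M/n)$ of $\mathcal S$, the bound being the one obtained in Lemma 4.1;
- (b) $\|\alpha_l\|,\|\beta_l\|\le\gamma/\sqrt n$ for all $l\in\mathcal L_i$;
- (c) for every window in $\mathcal L_i$ and every interior $j$, the cell at $(\xi(u_j),\zeta(u_j))$ has mass at least $e^{-K}$.

The event $\mathcal G_0$ holds trivially.

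LEMMA 4.1. *Condition* (a) *fails with probability at most $2e^{-M}$. Under* (a) *and* (b)*, the frame of every window in $\mathcal L_i$ is regular, and its interior indices satisfy*
$$\xi(u_j)=\sqrt n\,c_j^-+O(n^{-1/2}),\quad \zeta(u_j)=\sqrt n\,c_j^++O(n^{-1/2}),\quad n\|\xi(u_j)\|^2=n^2\|c_j^-\|^2+o(M).\tag{4.1}$$

PROOF. Let $G$ be Gaussian as above. Its normalized projection on a subspace of codimension $O(M)$ is uniform. Given that direction, $G$ lies within $O(\sqrt{M/N})$ of it with probability at least one half. We may therefore apply Lemma 3.4 for $t=i,\dots,1$, replacing each $\hat p_t$ by an independent copy of $G$. For a unit vector $\theta$ and any set $A$, this gives
$$\Pr\Big(\sum_t\theta_t\hat p_t\in A\Big)\le e^{\tilde O(M^2)}\Pr\big(G\in A^{O(M/n)}\big).$$
Gaussian concentration gives $\Pr(\operatorname{dist}(G,\mathcal S)>r/\sqrt N)\le e^{-r^2/2}$. A suitable $r=\tilde O(M)$ and an $n^{-2}$-net of values of $\theta$ prove (a).

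The vectors $a_t'$ are obtained by orthonormalizing $\hat a_t+\sum_{l\in\mathcal W}\alpha_{tl}a_l$. By (b), this changes the system by $\tilde O(\gamma^2/n)$ in operator norm. The same holds for the $b_t'$, and (4.1) follows.

For unit $\theta$, the matrix $Z(\theta)$ thus differs from a member of $\sqrt n\,\mathcal S$ by two terms. One has Frobenius norm $\tilde O(M/\sqrt n)$. The other is a combination of the $y_j$ with nuclear norm $\tilde O(\gamma)$. The total difference has operator norm $o(1)$ and nuclear norm $\tilde O(M)$. The semicircle average of $x\mapsto\log(1+r^2-rx)$ equals $r^2/2$ for $0\le r<1$, so (3.2) follows. The trace condition holds because the frame is orthogonal to $a_1$ and $b_1$. □

Extend the statistics to matrices by $\xi[Y]=\sqrt{n-1}\,(\langle p_t,Y\rangle)_t$, and likewise for $\zeta$. On $y(u)$ these agree with $\xi(u),\zeta(u)$ up to $o(\rho)$. Since $a_l\perp b_t'$ and $b_l\perp a_t'$, the *link equations*
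$$\xi[f_l]=\zeta[v_{l-1}],\qquad \xi[v_{l-1}]=\zeta[f_l]\qquad(l\in\mathcal W)\tag{4.2}$$
hold up to $o(\rho)$.

**4.2. Replacing one hidden vector.** Fix $\mathcal W$. Let $\mathbb P_0$ be defined as $\mathbb P$, but without the conditions (2.3) for $l\in\mathcal W$. Let $\Pi$ project onto the span of the frame of $\mathcal W$.

Write $\kappa(r)$ for the measure of a cap of radius $r$ in the unit sphere of $\mathbf S^n$, where $\eta\le r\le n^{-1/4}$. We use the following consequence of the formula for cap measure. Intersect the cap with a subspace of codimension $O(M)$. The intersection has measure at most $e^{\tilde O(M)}\kappa(r)$ in the sphere of that subspace. Its measure is at least $e^{-\tilde O(M)}\kappa(r)$ if the center lies within $O(r\sqrt{M/N})$ of the subspace.

LEMMA 4.2. (i) *The density $d\mathbb P/d\mathbb P_0$ is at most $e^{\tilde O(M)}\kappa(\eta)^{-2|\mathcal W|}$.*

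(ii) *Under $\mathbb P_0$, condition on the first $i$ answers, the $u_j$ and the planted vectors outside $\mathcal W$. Expose the remaining planted vectors in any order. Suppose that the next one, $z$, is primal. Then $z$ is orthogonal to $W_i$ and to the known planted vectors, and its density on the corresponding sphere is*
$$\exp\big(N\|\Pi z\|^2/4\pm\tilde O(M)\big)\,\psi(\hat z).\tag{4.3}$$
*This holds provided that $z$ and the previously exposed vectors satisfy $\|\Pi\cdot\|\le n^{-1/2}$. Here $\hat z$ is the normalized component of $z$ orthogonal to all answers and known planted vectors, and $\psi$ is as in Lemma* 3.3(i)*. The dual case is symmetric.*

PROOF. (i) Impose the missing conditions one at a time. Suppose that $k$ conditions have been imposed, and let $Y$ be the next target. By rotational symmetry, the squared projection of $Y$ on those $k$ planted vectors has mean at most $k\eta^2/(N-k)$. So the next condition has probability at least $e^{-\tilde O(M)}\kappa(\eta)$.

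(ii) Project off the known planted vectors, leaving dimension $d$ for the space and $d'$ for $L$. Given $L$, the vector $z$ is uniform in $L$. First omit the tilt. Then $r=\|\Pi_{U_i}z\|^2$ has the beta law with parameters $i/2$ and $(d'-i)/2$. For a uniform vector in $W_i^\perp$, the parameters are $i/2$ and $(d-2i)/2$. The ratio of the two densities is $e^{O(M)}(1-r)^{-(d-d'-i)/2}$. Here $d-d'-i=N/2+O(M)$ and $r=(1+\tilde O(1/n))\|\Pi z\|^2$. By Lemma 3.2, the tilt contributes the factor $\psi(\hat z)$. □

For $j$ in pair $s$, let $\mathcal F_j$ be generated by the first $i$ answers, the $u_k$ with $k\ne j$, and the planted vectors of all links except $s$ and $s+1$. Put $\varphi^\sharp(u)=\sup_{\|u'-u\|\le\eta}\varphi(u')$.

The next lemma is the main step. It assumes masses of only $e^{-K}$, yet its conclusion loses only $e^{\tilde O(M)}$. This prevents the losses from accumulating over the queries.

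LEMMA 4.3. *Suppose that the window of $j$ lies in $\mathcal L_i$. Let $\varphi\ge0$ be an $\mathcal F_j$-measurable random function with $\int\varphi^\sharp d\sigma\le1$. Then*
$$\mathbb E\big[\varphi(u_j)\,e^{-n^2\|c_j^-\|^2/4}\,\mathbf 1_{\mathcal G_i}\big]\le e^{\tilde O(M)}.$$

PROOF. Let $\mathcal W$ be the window of $j$. Under $\mathbb P_0$, condition on the first $i$ answers, the planted vectors outside $\mathcal W$, and the noninterior $u_k$. This fixes the frame and the end vectors. Let $\mathcal R$ be the conditional expectation of the integrand times $d\mathbb P/d\mathbb P_0$.

We construct a probability density relative to $\mathbb P_0$ whose conditional expectation $\mathcal C$ satisfies $\mathcal R\le e^{\tilde O(M)}\mathcal C$. Taking expectations then proves the lemma. We may assume that $\mathcal R>0$, so that the frame is regular.

Suppose that interior unit vectors have statistics $O(\gamma)$ and satisfy (4.2) up to $\tilde O(\rho)$. For each of their targets $Y$, we then have $\|\Pi Y\|^2=2\|\xi[Y]\|^2/(n-1)+\tilde O(\rho)$. Consequently,
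$$\prod_Ye^{N\|\Pi Y\|^2/4}=e^{\pm\tilde O(1)}\,\omega\prod_{k\ {\rm interior}}e^{n\|\xi(u_k)\|^2/4},\tag{4.4}$$
where $\omega$ depends only on the frame and the end vectors.

*Upper bound for $\mathcal R$.* Given any of the other hidden vectors, $u_k$ is uniform on a subsphere. This subsphere is defined by at most $2M$ linear equations, and its center has squared norm at most $2M/n$. Its $\eta$-neighborhood therefore contains parallel subspheres of total measure $e^{-\tilde O(M)}$. So the conditional mean of any $\phi(u_k)\ge0$ is at most $e^{\tilde O(M)}\int\phi^\sharp d\sigma$.

Partition the statistics of the interior $u_k$ with $k\ne j$ into $e^{\tilde O(M)}$ classes of diameter $\rho/4$. On each class, bound the density by Lemmas 4.2 and 3.3(i) and by (4.4). By (4.1), the exponential in the integrand cancels the factor with $k=j$.

Now integrate in the following order: the two links that involve $u_j$; then $u_j$; then the other links; then the other interior $u_k$. The cap measures cancel the powers of $\kappa(\eta)$. We obtain
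$$\mathcal R\le e^{\tilde O(M)}\,\omega\prod_{k\ne j}\mu_k,\tag{4.5}$$
where the $\mu_k\ge e^{-K}$ are the cell masses of some configuration satisfying $\mathcal G_i$.

*Repair of the link equations.* At least half of $\sigma$ is carried by vectors whose statistics have norm at most $\gamma$. Since $\nu\ge\sigma$, some cell in this range has mass at least $e^{-\tilde O(M)}$. Assign this cell to $j$, and keep the other cells from (4.5).

The equations (4.2) prescribe each interior $\xi$ as a combination of the four $\zeta$ values in the adjacent pairs, with coefficients $\pm1/2$. The centers of the cells now violate these equations by $O(\gamma)$ within one pair of $j$, and by $O(\rho)$ elsewhere.

Apply Lemma 3.5(ii) simultaneously to all interior cells, with $h$ equal to the required correction of $\xi$. Up to $O(\rho)$, this at least halves the largest interior violation. Violations larger than $O(\rho)$ spread by at most one pair. Repeat this $\ell-3$ times. The large violations never reach the end vectors, and each round costs a factor $e^{\tilde O(M)}$ in each mass. So all masses remain above $e^{-2K}$, and all statistics remain $O(\gamma)$. The final cells satisfy (4.2) up to $\tilde O(\rho)$, and their masses satisfy
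$$\prod_k\mu_k'\ge e^{-\tilde O(M)}\prod_{k\ne j}\mu_k.\tag{4.6}$$

*The comparison density.* Draw new interior vectors $u_k'$ independently from $\sigma$, and form their targets $Y_1,\dots,Y_{2|\mathcal W|}$. Then draw the planted vectors $z_1,z_2,\dots$ of the window successively. The vector $z_k$ is orthogonal to the outside planted vectors and to the earlier $z$'s. It is uniform on the cap of radius $r=n^{-1/4}$ about the normalized projection of $Y_k$ on that orthogonal complement. This law does not depend on the answers. Its density relative to a uniform orthonormal system has $\mathbb P_0$-mean one. Let $\mathcal C$ be its conditional expectation.

To bound $\mathcal C$ below, restrict each $u_k'$ to its final cell. Apply Lemma 3.5(i) successively, retaining at least half of each mass. We may then assume that each $y(u_k')$ has projection $O(\gamma/\sqrt n)$ on the span of the frame, the outside planted vectors, the end vectors and its predecessors. So, for some $\vartheta=\tilde O(\gamma/\sqrt n)$, the targets are orthonormal up to $\vartheta$. Their projections on the frame and on the outside planted vectors are also at most $\vartheta$.

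We claim that the $z_k$ can be restricted so that
$$\|\Pi(z_k-Y_k)\|=\tilde O(\delta^5/n),\qquad |\langle z_k,Y_l\rangle|\le2\vartheta\quad(l>k).\tag{4.7}$$
Assume this for the predecessors of $z_k$. Passing from $Y_k$ to the center of its cap changes $\Pi Y_k$, and its inner products with later targets, by $\tilde O(\vartheta^2)$. By (4.2), this center lies within $\tilde O(\vartheta^2)=o(r\sqrt{M/N})$ of the subspace in Lemma 4.2(ii). The section of the cap by that subspace therefore has measure at least $e^{-\tilde O(M)}\kappa(r)$.

On nine tenths of this section, the component of $z_k$ orthogonal to the center of the section has projection $O(r\sqrt{M/N})=O(\delta^5/n)$ on the span of the frame and the targets. This proves (4.7). Given the component of $z_k$ along the answers, $\hat z_k$ is uniform on a cap. That cap has radius at least $r/2$ when (4.7) holds. By Lemma 3.3(i), both (4.7) and $\psi(\hat z_k)\ge e^{-\tilde O(M)}$ hold on at least half of the section.

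Since $N\vartheta\,\tilde O(\delta^5/n)=o(M)$, formula (4.3) shows that $z_k$ contributes at least $e^{-\tilde O(M)}e^{N\|\Pi Y_k\|^2/4}$. Now (4.4) gives $\mathcal C\ge e^{-\tilde O(M)}\omega\prod_k\mu_k'$. Together with (4.5) and (4.6), this proves the lemma. □

**4.3. Effect of one query.** We now show that (b) and (c) survive the next query.

LEMMA 4.4. *The probability that $\mathcal G_i$ holds and* (b) *fails at time $i+1$ is at most $2e^{-M}$.*

PROOF. All statements below hold on $\mathcal G_i$, outside events of the stated total probability. Lemma 3.1 makes them uniform in $\lambda$.

Let the window of $j$ lie in $\mathcal L_i$. Apply Lemma 4.3, after scaling, to $e^{n\|\xi(u)\|^2/4}$ times the indicator that $\|\xi(u)\|\le3\gamma$ and an estimate in Lemma 3.5(i) fails. We enlarge the constants slightly to absorb the operation $\sharp$. It follows that $u_j$ satisfies those estimates for any $\mathcal F_j$-measurable $E$ and $D$, except with probability $e^{-2K}$.

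Taking $E$ to be the span of the $q_t$ gives $\|c_j^+\|=O(K/n)$. So, at distance at least $\ell+5$ from the ends of $\mathcal L_i$, the old coefficients satisfy
$$\|\alpha_l\|,\ \|\beta_l\|,\ \|c_j^-\|=O(K/n).\tag{4.8}$$
For these $j$, the estimates become
$$\|\Pi_Ey_j\|=O(K/n),\qquad |\langle y_j,Dy_j\rangle-\operatorname{Tr}D/N|\le\tfrac1{200}.\tag{4.9}$$

For the rest of the proof, $\alpha_l,\beta_l,c_j^\pm$ denote the new entries, and we omit the index $i+1$. Let $(H,g)$ be the new query. For a subspace $Y\supset U_i+W_i$, put
$$E_\lambda(Y)=(H+\lambda)^{-1}(\mathbf Rg+Y+HY).$$
This space contains $Y+D_\lambda Y$. By (3.1), for some $\lambda$ and with $D=D_\lambda$,
$$\hat q-D\hat p+\frac1{\sqrt2}\sum_l\big(\alpha_l(1-D)a_l+\beta_l(1+D)b_l\big)\in E_\lambda(U_i+W_i).\tag{4.10}$$

First let $Y$ be the span of $U_i$, $W_i$ and all planted vectors. Then $\hat q-D\hat p$ lies in $E_\lambda(Y)$ and has norm at most two. Lemma 3.4 and concentration on the sphere give
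$$\|\Pi_{E_\lambda(Y)}\hat p\|\le10^{-3},\qquad |\langle\hat p,D\hat p\rangle-\operatorname{Tr}D/N|\le10^{-3},\qquad |\langle D\hat p,y_j\rangle|\le K/n.$$
Since $\hat p\perp\hat q$, it follows that $|\operatorname{Tr}D|/N\le1/200$.

Next fix $l\in\mathcal L_i$ and remove link $l$ from $Y$. Each of $1\pm D$ has at least $N/4$ eigenvalues of size at least $1/2$. Fix $\lambda$ with this property and a unit pair $(\alpha,\beta)$. Consider the event that $\alpha(1-D)a_l+\beta(1+D)b_l$ lies within $\eta/n$ of $E_\lambda(Y)$.

Expose last the planted vector with the larger coefficient. The event confines at least $N/5$ of its coordinates to a ball of radius $O(\eta/n)$. This leaves at most a fraction $e^{-N}$ of an $\eta$-cap. Lemma 4.2, with $\mathcal W=\{l\}$, bounds the probability by $e^{\tilde O(M)+n-N}$. Take nets for $\lambda$ and $(\alpha,\beta)$. Then (4.10) yields
$$A_l:=\max\{|\alpha_l|,|\beta_l|\}\le n^{102}\qquad(l\in\mathcal L_i).\tag{4.11}$$

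Finally, let $j$ satisfy (4.9) and belong to pair $s$. Put $A=\max\{A_s,A_{s+1}\}$. Let $Y$ be the span of $U_i$, $W_i$, the links other than $s$ and $s+1$, the vectors $v_{s-1},f_{s+1}$, and the other $y_k$ of pair $s$. This space is $\mathcal F_j$-measurable. By (4.10), the vector
$$\hat q-D\hat p+(c_j^+-c_j^-D)y_j$$
has norm $O(1+A)$ and lies within $O(\eta A)$ of $E_\lambda(Y)$. Take its inner product with $y_j$ and use (4.9). This gives $|c_j^+|\le A/50+O(K/n)$. Hence
$$A_l\le\tfrac12\max\{A_{l-1},A_l,A_{l+1}\}+O(K/n).$$
Iterating $\ell$ times from (4.11) gives $A_l=O(K/n)$ on $\mathcal L_{i+1}$. With (4.8) and $K/n=\delta\gamma/\sqrt n$, this proves (b). □

LEMMA 4.5. *The probability that $\mathcal G_i$ holds, that* (a) *and* (b) *hold at time $i+1$, and that* (c) *fails at time $i+1$ is at most $2e^{-M}$.*

PROOF. Fix a window $\mathcal W\subset\mathcal L_{i+1}$ and an interior index $j$. Let $V'$ be the orthogonal complement of $U_i+W_i$ and the planted vectors outside $\mathcal W$. Let $V\subset V'$ be the subspace that is also orthogonal to the end vectors and to the interior $y_k$ with $k\ne j$. Both spaces, and the frame of $\mathcal W$ at time $i$, are $\mathcal F_j$-measurable.

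Let $\bar y$ be the normalized projection of $y_j$ on $V$. The space in which Lemma 3.4 applies to $\hat p=\hat p_{i+1}$ differs from $V\cap\bar y^\perp$ by a rotation of size $\tilde O(\eta)$. We identify the two spaces through this rotation. Write $c^-$ for the new entry of $c_j^-$, and put
$$p^*=\sqrt{1-t^2}\,\hat p+t\bar y,\qquad t=c^-/\sqrt{1+(c^-)^2}.$$

The two new frame vectors can be recovered from $p^*$ and $\tilde O(1)$ further numbers. To see this, let $\tilde a$ and $\tilde b$ be the projections on $V'$ of $\hat a_{i+1}+\sum_l\alpha_{i+1,l}a_l$ and $\hat b_{i+1}+\sum_l\beta_{i+1,l}b_l$. Up to $\tilde O(\eta)$, the difference $\tilde a-\tilde b$ is a bounded multiple of $p^*$ plus a bounded vector of $V'\cap V^\perp$. The latter space has dimension $O(\log n)$. Equation (3.1), for the query reduced to $V'$, then determines $\tilde a+\tilde b$ from $\lambda$ and one bounded scalar. Normalizing $\tilde a$ and $\tilde b$ gives $a_{i+1}'$ and $b_{i+1}'$.

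By Lemma 3.1, there is thus an $\mathcal F_j$-measurable list of $e^{\tilde O(1)}$ maps $\Psi$ with the following property. One of them sends $p^*$ to within $n^{-50}$ of the new frame vectors and is $O(1)$-Lipschitz near $p^*$. We also choose $t_0$ from an $n^{-50}$-grid for $t$.

Fix $\Psi$ and $t_0$. For unit $p\in V$, extend the old frame by $\Psi(p)$, and denote the resulting statistic and measure by $\xi^+$ and $\nu^+$. Let $\mathcal B$ be the set of pairs $(u,p)$ with two properties. The extended cell of radius $\rho/2$ at $u$ has mass at most $2e^{-K}$, and
$$Nt_0^2/2+n\|\xi(u)\|^2/4\le n\|\xi^+(u)\|^2/4+M.$$
Applying (3.3) to $\nu^+$ for each $p$ gives
$$\int e^{n\|\xi(u)\|^2/4+Nt_0^2/2}\,\sigma\{p:(u,p)\in\mathcal B\}\,d\sigma(u)\le e^{\tilde O(M)-K}.\tag{4.12}$$

Suppose that (c) fails for this window and index. By (4.1), for the matching $\Psi$ and $t_0$, the whole $n^{-40}$-neighborhood of $(u_j,p^*)$ lies in $\mathcal B$. On the sphere of $V$, the coordinate along $\bar y$ has density $\Omega(e^{-Nt_0^2/2})$ near $t_0$. Condition on the earlier answers and on all hidden and planted vectors. By Lemma 3.4, the probability of this failure is at most
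$$e^{\tilde O(M)+Nt_0^2/2}\inf_{\|u-u_j\|\le\eta}\sigma\{p:(u,p)\in\mathcal B\}.$$
Multiply this function of $u_j$ by $e^{n\|\xi(u_j)\|^2/4}$ and apply Lemma 4.3. By (4.1) and (4.12), the unconditional probability is at most $e^{\tilde O(M)-K}$. Now sum over $\Psi$, $t_0$, $j$ and $\mathcal W$. □

**4.4. Complexity analysis.** We can now state the main result.

THEOREM 4.6. *There is an absolute constant $C_0$ with the following property. For every large $n$, there is a distribution on normalized SDO problems of order $n$, with $\lceil n(n+1)/4\rceil$ constraints, on which every deterministic or randomized method of the form of Algorithm* 1 *that solves at most*
$$\frac{\sqrt n}{(\log n)^{C_0}}$$
*Newton systems attains* (2.2) *with probability at most $\exp(-n^{1/3})$.*

PROOF. Simulate the method by Lemma 2.1, and fix all the randomness of the method and of the simulation. After the method stops, make two more queries to project $X-I$ on $L$ and $S-I$ on $L^\perp$. With $C_0=10c+3$, the total number of queries is $T\le M/\log^2n$.

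By Lemmas 4.1, 4.4 and 4.5, the event $\mathcal G_T$ fails with probability $O(Te^{-M})\le\exp(-n^{1/3})$. Suppose that $\mathcal G_T$ and (2.2) both hold. Since $6\ell T=o(M)$, there is a link $l\in\mathcal L_T$.

Let $Y$ be given by Lemma 2.2. By symmetry we may assume that $Y=X$. The projection $x$ of $X-I$ on $L$ lies in $U_T$. Hence
$$x=\sum_t\theta_t\Big(\hat a_t+\sum_k\alpha_{tk}a_k\Big),\qquad \|\theta\|\le\|x\|\le n.$$
By (b), $|\langle x,a_l\rangle|\le\gamma\sqrt n$, and also $\langle x,b_l\rangle=0$. Therefore $|\langle X-I,v_{l-1}\rangle|=O(\gamma\sqrt n)=o(\sqrt n)$. This contradicts Lemma 2.2. □

COROLLARY 4.7. *Fix $k>0$, and let $n^{-k}\le\epsilon\le1/10$. Consider methods of the form of Algorithm* 1 *that, on every normalized problem of order $n$, return with probability at least $1/2$ a triple with $X,S\succeq0$ and with $\langle X,S\rangle$ and both residual norms at most $\epsilon$. The least worst-case number of Newton systems among these methods is $\sqrt n$, up to a factor $(\log n)^{O(1)}$.*

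PROOF. The lower bound is Theorem 4.6. For the upper bound, start the feasible full NT-step method at the central point $(I,0,I)$. It reaches duality gap $\epsilon$ after $O(\sqrt n\log(n/\epsilon))$ systems [3, Chapter 7]. □

This bound concerns access through Newton systems. It complements the geometric lower bounds for self-concordant barrier methods in [2], which allow full access to the data but restrict the trajectory.
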